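# The Exact Step-Size Bound of the Deficient-Length LMS Algorithm Can Exceed the Classical One by Order ⌈M/N⌉², and No More

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact expectation analyses of the least mean squares algorithm report step-size bounds below those predicted by the independence assumption. This paper determines how far the comparison can go in the opposite direction. The adaptive filter has $N$ taps and the plant may be longer. The input is an $M$-tap moving average of i.i.d. symmetric innovations with finite moments of all orders, and the exact bound is the end of the first interval of mean-square stability. Bounded inputs are constructed for which the ratio of the exact bound to the classical one comes arbitrarily close to $(2\lceil M/N\rceil-1)^2$ or exceeds it. Conversely, no input of the class has a ratio above an absolute constant times $\lceil M/N\rceil^2$. For $N=1$ the supremum of the ratio is $(4+o(1))M^2$, and for $N=1$, $M=2$ it is exactly $9$. When $M>N$, further stability windows can occur arbitrarily far above the classical bound.

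## 1. Introduction

The step size $\beta$ of the least mean squares (LMS) algorithm has to be small enough for the filter to remain stable in the mean square. The usual limit $\beta^{\rm IA}_{\max}$ comes from the *independence assumption* (IA), which treats successive input vectors as independent [1–3]. A tapped delay line violates this assumption.

Exact expectation analysis removes IA and yields the true limit $\beta^{\rm EA}_{\max}$. It was carried out for two taps by Florian and Feuer [4] and for general lengths by Douglas and Pan [5]. A related state equation was used in [6] to derive a sufficient stability condition. Lara, Tarrataca and Haddad [7] extended the method to filters shorter than the plant, with moving average inputs of arbitrary symmetric distribution.

The comparisons in these works point to a loss of stability. In the Gaussian and Laplacian experiments of [7], the ratio $\beta^{\rm EA}_{\max}/\beta^{\rm IA}_{\max}$ is about $0.46$ and $0.31$. Outside the moving average class, dependence can even destroy all stationary moments [8]. It is therefore natural to regard the exact analysis as a downward correction of the classical bound.

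This paper asks how much *larger* a step size the exact analysis can certify. Let $\mathcal R(N,M)$ be the supremum of $\beta^{\rm EA}_{\max}/\beta^{\rm IA}_{\max}$ over all $M$-tap moving averages of i.i.d. symmetric innovations with finite moments, and let $D=\lceil M/N\rceil$. It is proved that

$$
(2D-1)^2\le \mathcal R(N,M)\le C D^2,\qquad \mathcal R(1,M)=4M^2+O(M^{11/6}),\qquad \mathcal R(1,2)=9,
$$

where $C$ is an absolute constant. The last case is the configuration worked out by hand in [7]. To the author's knowledge, no bound on $\mathcal R(N,M)$ was previously available.

The examples borrow an idea from deterministic iterations, where Chebyshev polynomials give a quadratic gain through varying step sizes [9]. The particular polynomial used here appears in optimal methods for linear equations [10]. In the present setting the step size is fixed, and the impulse response of the input filter supplies the variation. The converse is the harder part, because it must cover overlapping impulses, arbitrary amplitudes and noncommuting updates. It averages necessary conditions for stability over the step size, using the Bernstein–Walsh argument of potential theory [11] and the interpolation formula of M. Riesz [12].

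Section 2 sets up the model, and Section 3 estimates the classical bound. Section 4 derives conditions for stability without IA. Section 5 states and proves the main theorems, and Section 6 closes the paper.

## 2. LMS Algorithm

Let $\boldsymbol x(k)=[x(k),\dots,x(k-N+1)]^T$. The plant has $N+P$ coefficients, $P\ge0$. Its last $P$ coefficients form a vector $\overline{\boldsymbol w}^\star$, which acts on the older samples $\overline{\boldsymbol x}(k)$. The deviation of the filter from the first $N$ coefficients obeys

$$
\tilde{\boldsymbol w}(k+1)=[\boldsymbol I-\beta\boldsymbol x(k)\boldsymbol x^T(k)]\tilde{\boldsymbol w}(k)-\beta\boldsymbol x(k)[\overline{\boldsymbol x}^T(k)\overline{\boldsymbol w}^\star+\nu(k)].\tag{1}
$$

Two assumptions hold throughout.

> *Noise Assumption* (NA). The noise $\nu(k)$ is i.i.d., has zero mean and finite variance, and is independent of the input.
>
> *Moving Average Assumption* (MA). The input is $x(k)=\sum_{j=0}^{M-1}b_ju(k-j)$ with $\boldsymbol b\ne\boldsymbol0$. The innovations $u(k)$ are i.i.d. and symmetric, all moments $\gamma_n=\mathbb E[u^n(k)]$ are finite, and $\gamma_2>0$.

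*Remark*: the innovations are called white in [7], but the recursions derived there use their independence.

Put $L=N+M-1$ and $D=\lceil M/N\rceil$, so that $L\le N(D+1)$. Set $b_j=0$ outside $0\le j<M$. Then

$$
\boldsymbol x(k)=\sum_{j=0}^{L-1}u(k-j)\boldsymbol v_j,\qquad \boldsymbol v_j=[b_j,b_{j-1},\dots,b_{j-N+1}]^T.
$$

The vectors $\boldsymbol v_j$ with $j$ in one residue class modulo $N$ partition the taps of $\boldsymbol b$. Write $\xi(k)=\|\boldsymbol x(k)\|^2$ and $\boldsymbol R=\mathbb E[\boldsymbol x(k)\boldsymbol x^T(k)]$, and define

$$
m=\operatorname{Tr}\boldsymbol R=N\gamma_2\|\boldsymbol b\|^2,\qquad \kappa=\gamma_4/\gamma_2,\qquad V=\max_j\|\boldsymbol v_j\|^2,\qquad K=\kappa V.
$$

Let $\boldsymbol\Phi(k)$ be the product of the matrices $\boldsymbol I-\beta\boldsymbol x(j)\boldsymbol x^T(j)$ over $0\le j<k$, with later times on the left. A step size is *stable* if $\mathbb E\|\boldsymbol\Phi(k)\|^2$ decays exponentially. The exact bound is

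$$
\beta^{\rm EA}_{\max}=\sup\{\beta_0\ge0:\ \text{every }\beta\in(0,\beta_0]\text{ is stable}\}.
$$

The unmodeled tail enters only the forcing term of (1). Hence all the results below hold for every $P$ and every plant.

## 3. Classical Statistical Analysis

Under IA, the transition matrix of the second moments represents the map

$$
\boldsymbol\Sigma\mapsto\mathbb E[(\boldsymbol I-\beta\boldsymbol{xx}^T)\boldsymbol\Sigma(\boldsymbol I-\beta\boldsymbol{xx}^T)].
$$

This map is self-adjoint and preserves positive semidefiniteness. Its spectral radius is therefore the maximum of its quadratic form over symmetric matrices of unit Frobenius norm. The radius is less than one exactly when $\beta$ is below

$$
\beta^{\rm IA}_{\max}=\min_{\boldsymbol\Sigma=\boldsymbol\Sigma^T\ne\boldsymbol 0}\frac{2\operatorname{Tr}(\boldsymbol{\Sigma R\Sigma})}{\mathbb E[(\boldsymbol x^T\boldsymbol\Sigma\boldsymbol x)^2]},\tag{2}
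$$

as in [3]. For $N=1$ this equals $2\mathbb E[x^2]/\mathbb E[x^4]$.

**Lemma 1.** *One has $\gamma_4\sum_j\|\boldsymbol v_j\|^4\le\mathbb E[\xi^2]\le m(3m+K)$ and*

$$
\frac{2}{3m+K}\le\beta^{\rm IA}_{\max}\le\frac{2m}{\mathbb E[\xi^2]}.
$$

*Proof.* Expanding in the innovations gives

$$
\mathbb E[\xi\boldsymbol{xx}^T]=m\boldsymbol R+2\boldsymbol R^2+(\gamma_4-3\gamma_2^2)\sum_j\|\boldsymbol v_j\|^2\boldsymbol v_j\boldsymbol v_j^T\preceq(3m+K)\boldsymbol R.
$$

Its trace gives the upper bound on $\mathbb E[\xi^2]$. The lower bound keeps only the terms containing $\gamma_4$ in the expansion of $\mathbb E[\xi^2]$, the others being nonnegative. For $\beta^{\rm IA}_{\max}$, use $(\boldsymbol x^T\boldsymbol\Sigma\boldsymbol x)^2\le\xi\,\boldsymbol x^T\boldsymbol\Sigma^2\boldsymbol x$ in (2) for the lower bound, and take $\boldsymbol\Sigma=\boldsymbol I$ for the upper bound. ∎

## 4. Exact Expectation Analysis

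### 4.1. Stability Criterion

The method of [5, 7] produces a closed system $\boldsymbol y(k+1)=\boldsymbol A^{(2)}\boldsymbol y(k)+\boldsymbol b^{(2)}$. Its states are expectations of distinct monomials in past innovations and in $\tilde{\boldsymbol w}(k)$, of degree one or two in the latter. It is obtained by substituting (1) and averaging over $u(k)$ and $\nu(k)$. Terms free of $\tilde{\boldsymbol w}$ are collected in $\boldsymbol b^{(2)}$.

**Lemma 2.** *Suppose that the states include all $\mathbb E[\tilde w_i^2(k)]$. If the spectral radius satisfies $\rho(\boldsymbol A^{(2)})<1$, then $\beta$ is stable. The converse holds when $u$ is bounded.*

*Proof.* Run (1) on the same data from the initial deviations $\boldsymbol w$, $-\boldsymbol w$ and $\boldsymbol 0$. Combine the three state vectors with weights $1,1,-2$. The combination evolves by $\boldsymbol A^{(2)}$, and its entries for the $\tilde w_i^2$ sum to $2\mathbb E\|\boldsymbol\Phi(k)\boldsymbol w\|^2$. This proves the first claim.

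For the converse, fix arbitrary real values of the past innovations. This changes the forcing term during finitely many steps, in a way that does not depend on $\tilde{\boldsymbol w}(0)$. The runs from $\boldsymbol w$ and $\boldsymbol 0$ thus have state vectors differing by $(\boldsymbol A^{(2)})^k\boldsymbol y(0)$. Stability, NA and boundedness of $u$ imply that both runs are bounded in mean square and that their difference tends to zero in mean square. Hence $(\boldsymbol A^{(2)})^k\boldsymbol y(0)\to\boldsymbol0$. These vectors $\boldsymbol y(0)$ span the state space, since distinct monomials are linearly independent. ∎

All examples below have bounded innovations. The theorems of Section 5 therefore also hold when stability is defined by the eigenvalue test of [7].

### 4.2. The Configuration $N=1$, $M=2$

Given the magnitudes of the innovations, the signs of the products $u(k)u(k-1)$ can be treated as independent fair signs. Averaging over them yields

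$$
\mathbb E[\Phi^2(l)]=\mathbb E\prod_{k=0}^{l-1}\Psi\big(\beta b_0^2u^2(k),\beta b_1^2u^2(k-1)\big),\qquad \Psi(s,t)=(1-s-t)^2+4st.\tag{3}
$$

**Lemma 3.** *Let $N=1$ and $M=2$. If all $\beta\in(0,1]$ are stable, then $\beta^{\rm IA}_{\max}\ge1/9$.*

*Proof.* By time reversal, assume $b_0^2\ge b_1^2$. Put $s=b_0^2u^2$ and $t=b_1^2u^2$ for the same innovation $u$. If $\Psi\ge\varphi\psi$ for nonnegative functions $\varphi$ of the first argument and $\psi$ of the second, then (3) and stability force

$$
\mathbb E[\varphi(\beta s)\psi(\beta t)]\le1,\qquad0<\beta\le1.\tag{4}
$$

The bound $\Psi(s,t)\ge4st$ gives $\mathbb E[st]\le1/4$, and so $\bar t=\mathbb E[t]\le1/2$. Then $t\min(t,1)\ge2\bar tt-\bar t^2$ for all $t\ge0$. Since $s$ is proportional to $t$ (or $t=0$),

$$
\mathbb E[s\min(t,1)]\ge\mathbb E[s]\,\mathbb E[t].\tag{5}
$$

Next take $\varphi(s)=(1-s)^2$ and $\psi(t)=\min\{(1-t)^2,1\}$. The difference $\Psi-\varphi\psi$ equals $st(2+2s+2t-st)$ for $t\le2$ and $t(t-2+6s)$ for $t\ge2$. It is nonnegative, so (4) applies. Define

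$$
\Delta=32\varphi(s/4)\psi(t/4)+\varphi(s)\psi(t)-33-\big[s^2+t^2+6s\min(t,1)-18(s+t)\big].
$$

Direct expansion gives

$$
\Delta=\begin{cases}
\tfrac18(4-3t)^2s^2+[12t-3t^2-6\min(t,1)]s+2t^2,&t\le2,\\
2(4-s)^2\psi(t/4)+10s+(t-2)(16-t),&2\le t\le8,\\
2s^2-t^2-6s+18t,&t\ge8.
\end{cases}
$$

Each expression is nonnegative for $s\ge t\ge 0$. Take expectations, and use (5) together with (4) at $\beta=1/4$ and $\beta=1$. The result is

$$
\mathbb E[x^4]=\mathbb E[s^2+t^2]+6\mathbb E[s]\mathbb E[t]\le18\,\mathbb E[s+t]=18\,\mathbb E[x^2].\qquad∎
$$

### 4.3. Impulsive Inputs

For general $N$ and $M$, choose $c_0,\dots,c_{D-1}>0$. Set $b_{iN}=\sqrt{c_i}$ and let all other taps be zero. Let $u(k)=0$ with probability $1-p$. Otherwise let $u(k)=\pm a$ with a fair sign, where $a$ has a fixed, finitely supported law on $(0,\infty)$. Define

$$
F(\beta)=\prod_{i=0}^{D-1}(1-\beta c_i),\qquad f(\beta)=\mathbb E[F^2(\beta a^2)].
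$$

**Lemma 4.** *(a) Suppose that $f(\beta)\le1-c\beta$ on a set $\mathcal B\subseteq(0,1]$, with $c>0$. For all sufficiently small $p>0$, every $\beta\in\mathcal B$ is stable.*

*(b) If $f(\beta)>1$, then $\beta$ is unstable for all sufficiently small $p>0$.*

*Proof.* Call $k$ a renewal time if $u(k-1)=\dots=u(k-L+1)=0$. The cycles between renewals are i.i.d. Let $\ell$ be the duration of a cycle and $\boldsymbol C$ the product of its update matrices. There are three kinds of cycle.

- With probability $1-p$ there is no impulse, $\ell=1$ and $\boldsymbol C=\boldsymbol I$.
- With probability $p(1-p)^{L-1}$ there is one impulse. For $0\le i<D$ and $0\le j<N$, the vector $\boldsymbol v_{iN+j}$ is $\sqrt{c_i}$ times the $j$th coordinate vector. Hence $\boldsymbol C=F(\beta a^2)\boldsymbol I$.
- There are $s\ge2$ impulses with probability at most $p(Lp)^{s-1}$, and then $\ell\le sL$.

Let $\xi_{\max}$ bound $\xi(k)$, and put $\Lambda=(1+\xi_{\max})^{2L}$. By convexity, for $\beta\le1$ a product of at most $sL$ updates has squared norm at most $1+\beta\Lambda^s$. On $\mathcal B$ it follows that

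$$
\mathbb E[\boldsymbol C^T\boldsymbol C]\preceq\Big[1-c\beta p(1-p)^{L-1}+\beta\sum_{s\ge2}p(Lp)^{s-1}\Lambda^s\Big]\boldsymbol I.
$$

The sum is $O(p^2)$. For small $p$, the bracket is thus less than one throughout $\mathcal B$.

Fix $\beta\in\mathcal B$. By dominated convergence there are $z>1$ and $\lambda<1$ with $Lp\Lambda z^L<1$ and $\mathbb E[z^\ell\boldsymbol C^T\boldsymbol C]\preceq\lambda\boldsymbol I$. Within a cycle, the squared norms of the partial products, weighted by powers of $z$, have a sum of finite expectation. The same holds before the first renewal, where $s$ new impulses have probability at most $(Lp)^s$ and the duration is at most $(s+1)L$. Summing over cycles gives $\sum_kz^k\mathbb E\|\boldsymbol\Phi(k)\boldsymbol w\|^2<\infty$ for every $\boldsymbol w$. This proves (a).

In case (b), $\mathbb E[\boldsymbol C^T\boldsymbol C]\succeq[1-p+p(1-p)^{L-1}f(\beta)]\boldsymbol I\succeq\boldsymbol I$ for small $p$. Time zero is a renewal with positive probability. Summing over the subsequent renewals gives $\sum_k\mathbb E\|\boldsymbol\Phi(k)\|^2=\infty$. ∎

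### 4.4. Averaging over the Step Size

Now let the input be arbitrary under MA. For a finite set $I$ of times, define

$$
G_I(\beta)=\prod_{k\in I}|1-\beta\xi(k)|^{2/N}.
$$

Since $\det(\boldsymbol I-\beta\boldsymbol{xx}^T)=1-\beta\xi$ and $\|\boldsymbol\Phi\|\ge|\det\boldsymbol\Phi|^{1/N}$,

$$
\beta\text{ stable}\quad\Longrightarrow\quad\sup_{I\text{ an interval}}\mathbb E[G_I(\beta)]<\infty.\tag{6}
$$

Splitting $I$ into residue classes modulo $N$ writes $G_I=\prod_{i=1}^N|F_i|^{2/N}$. Each $F_i$ is a product of factors $1-\beta\xi(k)$. If the sum of the $\xi(k)$ in each class is at most $S$, the Weierstrass product inequality gives

$$
G_I(\beta)\ge(1-\beta S)_+^2\ge1-2\beta S.\tag{7}
$$

Input vectors in one class share no sample. Thus $S$ may be taken to be the total energy of the samples occurring in the vectors $\boldsymbol x(k)$, $k\in I$.

For $0<r<1$, let $z$ have the Poisson distribution on the unit circle with pole at $r$ (harmonic measure). Let $\omega_r$ be the law of $\beta=(2-z-z^{-1})/4$. It is a probability measure on $(0,1]$. With $\tau=(1-r)^2/(4r)$ and $c\ge0$,

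$$
\begin{aligned}
\int\log|1-\beta c|\,d\omega_r&\ge\log[r(1+\tau c)],\\
\int\log\beta\,d\omega_r&\ge\log(r\tau),\\
\int\log(1+\beta c)\,d\omega_r&\le\log[2(1+\tau c)].
\end{aligned}\tag{8}
$$

The first two lines follow from subharmonicity, because $z(1-\beta c)$ and $z\beta$ are polynomials in $z$. For the third, write $1+\beta c=|1+\alpha-\alpha z|^2$ with $\alpha\ge0$ and $4\alpha(1+\alpha)=c$. The integral equals $2\log(1+\alpha(1-r))$, which is at most $2\log(1+\sqrt{\tau c})$.

Set

$$
\Gamma=\begin{cases}(2M-1)^2,&N=1,\\16e^2(D+2)^2,&N\ge2.\end{cases}
$$

**Lemma 5.** *There is a probability measure $\mu$ on $(0,1]$, depending only on $N$ and $M$, with the following property. Let each of $F_1,\dots,F_N$ be a product of at most $d=\lceil L/N\rceil$ factors $1-\beta c$ with $c\ge0$. Suppose that in each product the sum of the $c$'s lies in $[S_-,S_+]$, with $S_->0$. Put $G=\prod_i|F_i|^{2/N}$ and $H=(G-1)/\beta+2S_+$. Then $H\ge0$ and*

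$$
\int H\,d\mu\ge S_-^2/\Gamma.
$$

*Proof.* Nonnegativity follows as in (7).

*Case $N\ge2$.* If $\beta S_+\ge1/2$, then $H\ge G/\beta$. Otherwise $(1-\beta S_+)^2\le G\le1$, so $H\ge\beta S_+^2\ge G\beta S_+^2$. In both cases

$$
H\ge\frac{G\beta S_+^2}{(1+\beta S_+)^2}.
$$

Take $\mu=\omega_r$ with $r=d/(d+1)$. By (8), $\int\log G\,d\mu\ge2\log[r^d(1+\tau S_-)]$. Jensen's inequality and (8) then give

$$
\int H\,d\mu\ge\frac{r^{2d+1}\tau S_+^2(1+\tau S_-)^2}{4(1+\tau S_+)^2}\ge\frac{r^{2d}(1-r)^2}{16}S_-^2\ge\frac{S_-^2}{16e^2(d+1)^2}.
$$

This suffices because $d\le D+1$.

*Case $N=1$.* Write $F=F_1$ and $n=2M-1$. It is enough to treat $S_-=S_+=S=-F'(0)$. The Riesz formula [12, Ch. X] states that every trigonometric polynomial $U$ of degree at most $n$ satisfies

$$
U'(0)=n\sum_{j=1}^{2n}(-1)^{j+1}\alpha_jU(\theta_j),\qquad\theta_j=\frac{(2j-1)\pi}{2n},\qquad\alpha_j=\frac1{4n^2\sin^2(\theta_j/2)},
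$$

with $\sum_j\alpha_j=1$. Let $\mu$ put mass $\alpha_j$ at $\sin^2\theta_j$. On its support, $\beta\ge\sin^2(\pi/2n)\ge n^{-2}$.

If $S\le n^2$, then (7) gives $H\ge\min(\beta S^2,S)\ge S^2/n^2$ on that support.

If $S>n^2$, apply the formula to $U(\theta)=[1-F(\sin^2\theta)]/\sin\theta$, for which $U'(0)=S$. By Cauchy–Schwarz, $(1-F)/\sqrt\beta$ has norm at least $S/n$ in $L^2(\mu)$. Hence $F/\sqrt\beta$ has norm at least $S/n-n$, and

$$
\int H\,d\mu\ge(S/n-n)^2-n^2+2S=S^2/n^2.\qquad∎
$$

### 4.5. Moment Constraints

Throughout this subsection, $\|\boldsymbol b\|=1$ and every $\beta\in(0,1]$ is stable. In particular, $V\le1$ and $m=N\gamma_2$. The first constraint concerns inputs with little energy per memory length.

**Lemma 6.** *Let $0<\delta\le1/22$. If $L\gamma_2\le\delta^4$, then $\kappa\le1+(2+94\delta)\Gamma$. If $L\gamma_2>\delta^4$, then $\kappa\le8\Gamma(D+1)m/\delta^4$.*

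*Proof.* Assume first that $L\gamma_2\le\delta^4$. One may also assume $\kappa>1$.

*Independent blocks.* Divide the innovations into blocks of length $T=\lceil L/\delta\rceil$. Let $z(t)=\sum_{j=1}^Tb_{t-j}u(j)$ be the response to the first block alone, and put

$$
Y=\sum_{t=M}^Tz^2(t),\qquad Y_-=\sum_{t\le L-1}z^2(t),\qquad Y_+=\sum_{t\ge T-N+2}z^2(t).
$$

Then $\mathbb E[Y]\le T\gamma_2$ and $\mathbb E[Y_\pm]\le L\gamma_2$. The input vectors at times in $[L,T]$ depend only on this block.

The vectors at times in $[T+1,T+L-1]$ involve samples of total energy at most $2Y_++2Y_-'$, where the prime refers to the next block. Use (7) and the inequality $(1-a-b)_+\ge(1-2a)_+(1-2b)_+$, valid for $a,b\ge0$. The factor of $G$ for these times is then at least $(1-8\beta Y_+)_+(1-8\beta Y_-')_+$. Define

$$
W(\beta)=(1-8\beta Y_-)_+\,G_{[L,T]}(\beta)\,(1-8\beta Y_+)_+.
$$

Independence of the blocks gives $\mathbb E[G_{[L,lT]}]\ge(\mathbb E[W])^l$ for every $l$. By (6),

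$$
\mathbb E[W(\beta)]\le1,\qquad0<\beta\le1.\tag{9}
$$

Moreover, (7) gives

$$
\frac{W-1}{\beta}\ge-Z,\qquad Z=2Y+8Y_-+8Y_+,\qquad\mathbb E[Z]\le(2+16\delta)T\gamma_2.\tag{10}
$$

*One large innovation.* For $L\le j\le T-L+1$, let $\mathcal E_j$ be the event that:

- $|u(j)|>1$;
- all other innovations of the block have modulus at most one;
- the response to those other innovations has total energy at most $\delta^2$.

These events are disjoint. The last two conditions are independent of $u(j)$. By Markov's inequality, they hold with probability at least $1-T\gamma_2-T\gamma_2/\delta^2\ge1-4\delta$.

Let $I_j=[j,j+L-1]$. Neither $Y_\pm$ nor the input vectors outside $I_j$ depend on $u(j)$. On $\mathcal E_j$, (7) therefore gives $W\ge(1-18\beta\delta^2)G_{I_j}$.

Each residue class of $I_j$ covers the whole response to $u(j)$ exactly once. By the triangle inequality, on $\mathcal E_j$ its sum of $\xi(k)$ lies between $S_-$ and $S_+$, where $S_\pm=(1\pm\delta)^2u^2(j)$. Also $Y\ge S_-$, so $2S_+\le Z+8\delta u^2(j)$.

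Let $H$ be as in Lemma 5 for $G_{I_j}$. Since $H\ge0$,

$$
\frac{W-1}\beta\ge(1-18\delta^2)H-2S_+-18\delta^2.
$$

Integrating, and using $18\delta^2\le\delta$ and $|u(j)|>1$, one obtains on $\mathcal E_j$

$$
\int\frac{W-1}\beta\,d\mu\ge-Z+\frac{1-5\delta}{\Gamma}u^4(j)-9\delta u^2(j).\tag{11}
$$

*Expectation.* Use (11) on the events $\mathcal E_j$ and (10) elsewhere. There are at least $(1-2\delta)T$ indices $j$, and $\mathbb E[u^4;|u|>1]\ge\gamma_4-\gamma_2$. After division by $T\gamma_2$, (9) gives

$$
(1-2\delta)(1-4\delta)(1-5\delta)\frac{\kappa-1}\Gamma\le2+25\delta.
$$

The product on the left is at least $1-11\delta\ge1/2$. Thus $\kappa\le1+(2+94\delta)\Gamma\le8\Gamma$.

If $L\gamma_2>\delta^4$, multiply $u$ by $\sqrt{\beta_0}$, where $\beta_0=\delta^4/(L\gamma_2)<1$. The interval $(0,1]$ remains stable and the first case applies. Hence $\beta_0\kappa\le8\Gamma$. Finally, $L\gamma_2\le(D+1)m$. ∎

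The next constraints remain useful when impulses overlap.

**Lemma 7.** *One has*

$$
m^2\le7(3m+K),\qquad K\le32mV+\frac{2^{23}}{mV}.
$$

*Proof.* *First inequality.* Jensen's inequality and (6) imply $\mathbb E\log|1-\beta\xi|\le0$ for $0<\beta\le1$. Integrating with (8) gives

$$
\mathbb E\log(1+\tau\xi)\le\log(1/r)=2\operatorname{arsinh}\sqrt\tau\le2\sqrt\tau
$$

for every $\tau>0$. Put $\sigma=3m+K$. The function $y\mapsto\log(1+\tau y)/y$ is convex and decreasing. Under the law weighted by $\xi/m$, the mean of $\xi$ is at most $\sigma$, by Lemma 1. A second use of Jensen's inequality yields

$$
\frac m\sigma\log(1+\tau\sigma)\le2\sqrt\tau.
$$

The choice $\tau=(m/\sigma)^2$ gives $m^2\le(e^2-1)\sigma\le7\sigma$.

*Second inequality.* Choose $j_0$ with $\|\boldsymbol v_{j_0}\|^2=V$. In each residue class, the taps of $\boldsymbol v_{j_0}$ are covered by at most two vectors $\boldsymbol v_j$ with $|j-j_0|<N$. Hence there is a set $J$ of $N$ such indices with $\|\boldsymbol v_j\|^2\ge V/2$. Define

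$$
\boldsymbol X_i=\sum_{j\in J}u(2Ni-j)\boldsymbol v_j.
$$

Different $i$ use disjoint groups of innovations. Write $\boldsymbol X=\boldsymbol X_0$ and $m_q=\mathbb E\|\boldsymbol X\|^q$. As in Lemma 1, $m_2\le mV$ and $m_4\ge N\gamma_4V^2/4=mVK/4$. With $s^2=2m_2$,

$$
m':=\mathbb E[\|\boldsymbol X\|^4;\|\boldsymbol X\|>2s]\ge m_4-8m_2^2\ge mVK/4-8(mV)^2.
$$

It is enough to prove $m'\le2^{21}$, and one may assume $m'>0$.

Define a new law $\mathbb Q$ by reweighting each group independently with the density

$$
g(\boldsymbol X)=\frac{\mathbf 1\{\|\boldsymbol X\|\le s\}}{2\Pr(\|\boldsymbol X\|\le s)}+\frac{\|\boldsymbol X\|^4\,\mathbf 1\{\|\boldsymbol X\|>2s\}}{2m'}.
$$

Under $\mathbb Q$, the vector $\boldsymbol X$ is an equal mixture of a vector $\boldsymbol X^\circ$ with norm at most $s$ and a vector $\boldsymbol X^*$ with norm above $2s$. Since $\Pr(\|\boldsymbol X\|\le s)\ge1/2$, the relative entropy per group satisfies

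$$
h=\mathbb E_{\mathbb Q}[\log g]\le\mathbb E\log\|\boldsymbol X^*\|^2-\tfrac12\log(2m').\tag{12}
$$

The law $\mathbb Q$ has period $2N$. An interval $I$ of $l$ periods involves $l+O(1)$ groups. Jensen's inequality in its change-of-measure form gives

$$
\mathbb E_{\mathbb Q}\log G_I\le\log\mathbb E[G_I]+(l+O(1))h.
$$

Divide by $l$ and use (6). For every $\beta\in(0,1]$,

$$
\frac2N\sum_{k=-N+1}^{N}\mathbb E_{\mathbb Q}\log|1-\beta\xi(k)|\le h.
$$

Integrate this using (8) with $r=1/2$ and $\tau=1/8$. The interchange is valid because $\log(1+\xi(k))$ is an integrable upper bound. Each residue class in the sum covers all samples of $\boldsymbol x(0)$, so its product of factors $1+\xi(k)/8$ is at least $1+\xi(0)/8$. Therefore

$$
2\,\mathbb E_{\mathbb Q}\log(1+\xi(0)/8)-4\log2\le h.\tag{13}
$$

Now $\boldsymbol x(0)=\boldsymbol X+\boldsymbol X'$, where $\boldsymbol X'$ is independent of $\boldsymbol X$ under $\mathbb Q$. For every realization,

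$$
\max\{\|\boldsymbol X'+\boldsymbol X^\circ\|,\|\boldsymbol X'+\boldsymbol X^*\|\}\ge\tfrac12\|\boldsymbol X^*-\boldsymbol X^\circ\|\ge\tfrac14\|\boldsymbol X^*\|.
$$

The first term of (13) is thus at least $\mathbb E\log(\|\boldsymbol X^*\|^2/128)$. Comparison with (12) gives $\sqrt{2m'}\le2^{11}$, as required. ∎

## 5. Results

### 5.1. Inputs for Which the Classical Bound Is Conservative

**Theorem 1.** *For all $N,M\ge1$,*

$$
\mathcal R(N,M)\ge(2D-1)^2.
$$

*Innovations taking five values suffice to approach this lower bound.*

*Proof.* Put $n=2D-1$. The Chebyshev polynomial of degree $n$ has the form

$$
T_n(t)=\pm nt\,q(t^2),\qquad q(\beta)=\prod_{i=1}^{D-1}(1-\beta c_i),\qquad c_i>0.
$$

Since $T_n(\sin\theta)=\pm\sin n\theta$, one has $q^2\le1$ and $\beta q^2\le n^{-2}$ on $[0,1]$.

Use these $c_i$ in Section 4.3, together with a large $c_0$ exceeding all of them. Fix $\varepsilon\in(0,1)$ and put $\eta=2n^2\varepsilon(1-\varepsilon)/c_0^2$. Let $a^2=1$ with probability $\eta/(1+\eta)$, and let $a^2=\varepsilon/c_0$ otherwise. For $0<\beta\le1$,

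$$
F^2(\beta)=(1-\beta c_0)^2q^2(\beta)\le1+\beta c_0^2/n^2,
$$

$$
F^2(\beta\varepsilon/c_0)\le(1-\beta\varepsilon)^2\le1-2\beta\varepsilon+\beta\varepsilon^2.
$$

Consequently $(1+\eta)(f(\beta)-1)\le-\beta\varepsilon^2$. By Lemma 4(a), $\beta^{\rm EA}_{\max}\ge1$ for small $p$.

Put $S=\sum_{i=0}^{D-1}c_i$. For every $p$, Lemma 1 gives

$$
\beta^{\rm IA}_{\max}\le\frac{2\gamma_2S}{\gamma_4c_0^2}\le\frac{2S(\eta+\varepsilon/c_0)}{\eta c_0^2}=\frac{S\eta+\varepsilon S/c_0}{n^2\varepsilon(1-\varepsilon)}.
$$

As $c_0\to\infty$, the right side tends to $1/[n^2(1-\varepsilon)]$. Letting $\varepsilon\to0$ completes the proof. ∎

*Remark*: the first tap dominates as $c_0\to\infty$, so the normalized spectrum of these inputs becomes flat. Its small trailing taps damp the amplification caused by a large impulse, an effect that IA misses.

### 5.2. Largest Possible Improvement

**Theorem 2.** *There is an absolute constant $C$ such that every input satisfying MA, with innovation kurtosis $\chi=\gamma_4/\gamma_2^2$, obeys*

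$$
\frac{\beta^{\rm EA}_{\max}}{\beta^{\rm IA}_{\max}}\le C\min\Big\{D^2,\ 1+\sqrt{\chi/N}\Big\}.
$$

*Moreover, $\mathcal R(1,M)=4M^2+O(M^{11/6})$ and $\mathcal R(1,2)=9$.*

*Proof.* Assume $\beta^{\rm EA}_{\max}>0$. Normalize $\|\boldsymbol b\|=1$ by absorbing the scale into $u$. For any $0<\beta_0<\beta^{\rm EA}_{\max}$, multiplying $u$ by $\sqrt{\beta_0}$ makes $(0,1]$ stable and divides both bounds by $\beta_0$. It therefore suffices to bound $1/\beta^{\rm IA}_{\max}$ under the hypotheses of Section 4.5.

The first inequality of Lemma 7 gives $m\le21+\sqrt{7K}$. By Lemma 1,

$$
1/\beta^{\rm IA}_{\max}\le\tfrac12\big(K+3\sqrt{7K}+63\big).\tag{14}
$$

If $K\le64m$, the same inequality gives $m\le469$, and so $K\le2^{15}$. If $K>64m$, the second inequality of Lemma 7 gives

$$
K\le2^{24}/(mV).\tag{15}
$$

Since $K=\chi mV/N$, this implies $K^2\le2^{24}\chi/N$. Together with (14), it proves the bound in terms of $\chi$.

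Next apply Lemma 6. Its first case gives $K\le\kappa\le1+(2+94\delta)\Gamma$. Its second gives $K\le8\Gamma(D+1)mV/\delta^4$. When (15) holds, multiplying the two eliminates $mV$. In all cases,

$$
K\le\max\Big\{2^{15},\ 1+(2+94\delta)\Gamma,\ 2^{14}\delta^{-2}\sqrt{\Gamma(D+1)}\Big\}.\tag{16}
$$

Taking $\delta=1/22$ in (16) gives $K=O(D^2)$, uniformly in $N$.

For $N=1$ and large $M$, take $\delta=M^{-1/6}$. Since $\Gamma=(2M-1)^2$, (16) gives $K\le8M^2+O(M^{11/6})$. By (14), $\mathcal R(1,M)\le4M^2+O(M^{11/6})$. Lemma 3 gives $\mathcal R(1,2)\le9$. Theorem 1 supplies both matching lower bounds. ∎

*Remark*: large gains thus require large kurtosis. For Gaussian or Laplacian innovations, the ratio is bounded independently of $N$, $M$ and $\boldsymbol b$.

### 5.3. Stability Beyond the Bound

Theorem 2 concerns the first interval of stability. This restriction cannot be dropped.

**Theorem 3.** *Let $M>N$ and $B>0$. There is an input with three-valued innovations whose set of stable step sizes has at least $D$ connected components and contains a value larger than $B\beta^{\rm IA}_{\max}$.*

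*Proof.* Here $D\ge2$. In Section 4.3, take $a=1$ and $c_i=A^i$ with $A$ large. Then $f(A^{-i})=0$ for $0\le i<D$. For $0\le i\le D-2$,

$$
|F(A^{-i-1/2})|\ge(A^{1/2}-1)(1-A^{-1/2})^{D-1}>1.
$$

By Lemma 4, for small $p$ the $D$ points $A^{-i}$ are stable and are separated by unstable points. In particular, $\beta=1$ is stable. Lemma 1 gives $\beta^{\rm IA}_{\max}\le2\sum_ic_i/\sum_ic_i^2\le2DA^{1-D}$, which tends to zero as $A\to\infty$. ∎

Both phenomena can be checked by hand for $N=1$ and $M=2$. Let $u=\pm1$ with total probability $p=10^{-3}$, and $u=0$ otherwise. Then (3) is governed by the matrix

$$
\begin{bmatrix}1-p&p(1-\beta b_0^2)^2\\(1-p)(1-\beta b_1^2)^2&p\,\Psi(\beta b_0^2,\beta b_1^2)\end{bmatrix}.
$$

Its spectral radius is below one exactly when

$$
(1-p)F^2(\beta)+p\,\Psi(\beta b_0^2,\beta b_1^2)<1.\tag{17}
$$

For $\boldsymbol b=(1,0.42)$, one has $\beta^{\rm IA}_{\max}\approx2.28$. On $(0,0.1]$, both $F^2$ and $\Psi$ are less than one. On $[0.1,6.4]$, $F^2<0.925$ and $\Psi<72$. Hence $\beta^{\rm EA}_{\max}\ge6.4$, which is more than $2.8$ times the classical bound.

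For $\boldsymbol b=(1,0.25)$, one has $\beta^{\rm IA}_{\max}\approx2.12$. The step size $8$ is unstable, since $F(8)=-3.5$. The step size $16$ is stable, since the left side of (17) equals $0.32$.

## 6. Conclusions

For moving averages of i.i.d. symmetric innovations with finite moments, the exact analysis can enlarge the initial range of stable LMS step sizes by a factor of order $\lceil M/N\rceil^2$ over the classical prediction. No greater order is possible, whatever the length of the plant. Larger stable step sizes may exist beyond an unstable gap, so a single upper bound does not always describe the stability region.

The leading constant has been found only for one-tap filters, and the constant $C$ of Theorem 2 is large. It remains open whether $\mathcal R(1,M)=(2M-1)^2$ for every $M\ge3$, and what the best constant is for $N\ge2$.
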